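\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The stochastic queue core of a tree in subquadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic queue $l$-core of a tree with $n$ vertices is a path of length $l$, served by an $M/G/1$ mobile server, that minimizes a weighted sum of access time, service time and queueing delay. Zaferanieh and Fathali gave the time bound $\max\{O(n^2l),O(n^2\log^2n)\}$ for this problem. We find an exact $l$-core in $O(n^{3/2+\eps})$ expected time, for arbitrary real lengths and independently of $l$. If the ends of the path are restricted to integer points the expected time is $O(nl\log^2n)$, and if they are restricted to vertices it is $O(n\log^2n)$. Reductions from Hopcroft's problem and from Orthogonal Vectors indicate that the first two versions have no near-linear algorithms in general.
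\end{abstract}

\section{Introduction}

A core of a tree is a path whose weighted distance sum to the vertices is as small as possible. Morgan and Slater \cite{MS80} compute one in linear time. Near-linear algorithms for cores of bounded length are due to Alstrup et al.\ \cite{ALST97} and Becker et al.\ \cite{BCLSS02}. They rely on the fact that the distance saved by a path is the sum of the savings of its two halves.

Berman, Larson and Chiu \cite{BLC85} studied the location of a mobile server that operates as an $M/G/1$ queue, and they treated trees in \cite{CBL85}. Zaferanieh and Fathali \cite{ZF17} joined the two subjects by letting the server move along a path. Their main theorem states that an optimal path of length $l$, the stochastic queue $l$-core, can be found in $\max\{O(n^2l),O(n^2\log^2n)\}$ time. Later Moshtagh et al.\ \cite{MFSM19} considered state-dependent queues, and Fathali and Zaferanieh \cite{FZ25} gave a polynomial algorithm for the case in which the length is also optimized. We know of no earlier subquadratic algorithm. The obstacle is that the queueing delay is not additive over the halves of a path.

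The algorithm of \cite{ZF17} allows a path to end inside an edge, but it runs through integer lengths only. We therefore treat three choices for the admissible ends, and improve the bound for each. The following expected times are proved in Theorem \ref{main}; $\eps>0$ is any constant.

\begin{center}
\begin{tabular}{lll}
\hline
version & ends of the path & time\\
\hline
continuous & arbitrary points & $O(n^{3/2+\eps})$\\
integer & integer points & $O(\min\{nl\log^2n,\ n^2\})$\\
vertex & vertices & $O(n\log^2n)$\\
\hline
\end{tabular}
\end{center}

For bounded integer edge lengths, as in the experiments of \cite{ZF17}, the integer version takes $O(n\log^2n)$ time for every $l$. For large $l$ and unbounded edge lengths, its exponent $2$ is optimal under the Orthogonal Vectors hypothesis (Theorem \ref{ov}). An exponent below $4/3$ for the continuous version would give one for Hopcroft's point--line incidence problem with integer data (Theorem \ref{hop}).

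The algorithms come from two properties of the objective. First, once its denominator is cleared, the two halves of a path interact through a bilinear form of rank at most two. Second, the sign of the derivative under a shift of the path is an above--below relation between two curves in $\R^3$. The tools that exploit these properties are known. Splitting at a centroid was used for cores in \cite{BCLSS02}. The reduction from optimization to decision is Chan's \cite{C99}. Multilevel recursion with cuttings is standard (see \cite{AAEKS}), and the cuttings below an envelope that we need are due to Agarwal, Ezra and Sharir \cite{AES26}. The idea of comparing curves by their levels with respect to a partitioning polynomial is due to Aronov and Sharir \cite{AS18}.

Section 2 states the model, and Section 3 derives formulas for the moments of the service time. Section 4 studies a path of fixed length as it is shifted. Section 5 contains the algorithm and the two reductions.

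\section{Problem formulation}

Let $T$ be a tree with vertices $v_1,\dots,v_n$ and positive edge lengths. Edges are regarded as segments, $d$ is the distance, and $[x,y]$ is the path between the points $x$ and $y$. Demands arise at $v_i$ with rate $\lambda_i\ge0$. Put $\lambda=\sum_i\lambda_i>0$, and call $w_i=\lambda_i/\lambda$ the weight of $v_i$. For a path $P$, let $\pi_P(v)$ be the point of $P$ nearest to $v$. As in \cite{ZF17}, the service time of $v_i$ is
\[
s_i(P)=\sum_j w_j\,d(\pi_P(v_i),\pi_P(v_j)).
\]
The mean access time and the first two moments of the service time are
\[
T_1(P)=\sum_iw_id(P,v_i),\qquad S(P)=\sum_iw_is_i(P),\qquad M(P)=\sum_iw_is_i(P)^2 .
\]
Put $\sigma(P)=1-\lambda S(P)$, and call $P$ \emph{stable} if $\sigma(P)>0$. For a stable path, the queueing delay and the objective are
\[
Q(P)=\frac{\lambda M(P)}{2\sigma(P)},\qquad
F(P)=\beta\bigl(Q(P)+S(P)\bigr)+(1-\beta)T_1(P).
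\]
For an unstable path, $F(P)=\infty$. We assume $0<\beta\le1$, since $\beta=0$ is the classical core problem. This is the setting of the main theorem of \cite{ZF17}, which has no construction cost and no non-travel service times; both are restored in Corollary \ref{general}. The unit of time is chosen so that the speed is $1$.

Given $l>0$, a \emph{queue $l$-core} minimizes $F$ among the admissible paths of length $l$. In the \emph{continuous} version every path is admissible. In the \emph{integer} version, $l$ and the edge lengths are integers, and the ends must be at integer distance from the vertices. In the \emph{vertex} version the ends must be vertices. Since $M\ge S^2$, the objective tends to $\infty$ as $\sigma\downarrow0$. Hence the minimum is attained if a stable admissible path exists. If none exists, the algorithm reports this.

We use the real RAM customary in computational geometry, in which arithmetic and the solution of polynomial equations of bounded degree take constant time. Rounding is needed only for the $O(n^2)$ bound in the integer version. Randomness affects the running times but never the answers.

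\section{Properties}

Fix a vertex $c$. An \emph{arm} is a path $[c,x]$. Write $S_x=S([c,x])$, $M_x=M([c,x])$, and
\[
A_x=\sum_iw_iU_i,\qquad\text{where } U_i=d\bigl(c,\pi_{[c,x]}(v_i)\bigr).
\]
The \emph{far side} of an edge $e$ is the component of $T-e$ that does not contain $c$. Its total weight is the \emph{far weight} of $e$.

\begin{lem}\label{extend}
Let an arm $[c,x]$ of length $t$ be extended by $\delta$, within an edge of far weight $p$, to the arm $[c,x']$. Then
\begin{gather*}
A_{x'}=A_x+p\delta,\qquad S_{x'}=S_x+2p(1-p)\delta,\\
M_{x'}=M_x+2p\bigl(S_x+(1-2p)(t-A_x)\bigr)\delta+p(1-p)\delta^2 .
\end{gather*}
\end{lem}

\begin{proof}
On the far side, $U_i$ grows from $t$ to $t+\delta$. The other $U_i$ do not change. So on the far side $s_i$ starts at $t-A_x$ and grows by $(1-p)\delta$, and elsewhere it grows by $p\delta$. This gives $A_{x'}$ and $S_{x'}$, and also
\[
M_{x'}-M_x=2(1-p)\delta\,p(t-A_x)+2p\delta\bigl(S_x-p(t-A_x)\bigr)+\bigl(p(1-p)^2+(1-p)p^2\bigr)\delta^2 .\qedhere
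\]
\end{proof}

\begin{cor}\label{edge}
For each edge $e$ of far weight $p$ there are numbers $A_e,S_e,M_e$ such that the point $x\in e$ with $d(c,x)=t$ satisfies
\begin{gather*}
A_x=A_e+pt,\qquad S_x=S_e+2p(1-p)t,\\
M_x=M_e+2p\bigl(S_e-(1-2p)A_e\bigr)t+p(1-p)t^2 .
\end{gather*}
\end{cor}

\begin{proof}
The first two formulas are immediate. Substitute them in $dM_x/dt=2p(S_x+(1-2p)(t-A_x))$ and integrate.
\end{proof}

The next lemma joins two arms. We write $T_1(c)=\sum_iw_id(c,v_i)$.

\begin{lem}\label{join}
If the arms $[c,x]$ and $[c,y]$ meet only in $c$, then $P=[x,y]$ satisfies
\begin{gather*}
T_1(P)=T_1(c)-A_x-A_y,\qquad S(P)=S_x+S_y,\\
M(P)=M_x+M_y+2(A_xS_y+S_xA_y-A_xA_y).
\end{gather*}
\end{lem}

\begin{proof}
Let $U_i$ and $V_i$ be the distances from $c$ of the projections of $v_i$ on the two arms, and let $s_i^x$ and $s_i^y$ be its service times for these arms. At least one of $U_i,V_i$ is zero. Therefore $d(P,v_i)=d(c,v_i)-U_i-V_i$ and
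\[
d(\pi_P(v_i),\pi_P(v_j))=|U_i-U_j|+|V_i-V_j| .
\]
Thus $s_i(P)=s_i^x+s_i^y$, and the first two formulas follow. If $U_i=0$ then $s_i^x=A_x$, and if $V_i=0$ then $s_i^y=A_y$. Hence
\[
(s_i^x-A_x)(s_i^y-A_y)=0\quad\text{for every } i.
\]
Averaging over $i$ gives $\sum_iw_is_i^xs_i^y=A_xS_y+S_xA_y-A_xA_y$, which proves the last formula.
\end{proof}

\begin{exam}
The recursion for the second moment printed in \cite[Lemma 1]{ZF17} lacks the term $2p(1-2p)(t-A_x)\delta$ of Lemma \ref{extend}. We follow the definition of the second moment in that paper. As a check, consider the path $v_5v_{12}v_9$ of its Example 1. The edge lengths are $3,2$, and the weights projected on the three vertices are $13/34$, $8/34$, $13/34$. Our lemmas give $S\approx2.3616$ and $M\approx5.6500$. With $\lambda=0.34$ and the non-travel time $0.01$ added to each service, the delay is $5.0013$, the value listed in \cite[Table 3]{ZF17}.
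\end{exam}

\section{Queue $l$-core problem}

Throughout this section, a red and a blue subtree of $T$ have exactly the vertex $c$ in common. We consider paths $[x,y]$ with $x$ red and $y$ blue. Weights and objective values always refer to the whole tree $T$.

For a real threshold $z$ define
\[
\Phi(P)=\tfrac12\beta\lambda M(P)+\sigma(P)\bigl(\beta S(P)+(1-\beta)T_1(P)-z\bigr).
\]
On stable paths $\Phi=\sigma\cdot(F-z)$. So
\begin{equation}\label{decide}
F(P)<z\iff \sigma(P)>0\ \text{ and }\ \Phi(P)<0 .
\end{equation}
Put $\varphi(x)=\Phi([c,x])$ and $u_x=(A_x,S_x)$, and define a bilinear form on $\R^2$ by
\[
K\bigl((A,S),(A',S')\bigr)=\lambda\,(AS'+SA'-\beta AA'-2\beta SS').
\]

\begin{lem}\label{rank}
$\Phi([x,y])=\varphi(x)+\varphi(y)-\varphi(c)+K(u_x,u_y)$.
\end{lem}

\begin{proof}
Substitute Lemma \ref{join} in $\Phi$. The terms that involve at most one arm add up to $\varphi(x)+\varphi(y)-\varphi(c)$. The mixed terms are
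\[
\beta\lambda(A_xS_y+S_xA_y-A_xA_y)-2\beta\lambda S_xS_y+(1-\beta)\lambda(A_xS_y+S_xA_y)=K(u_x,u_y).\qedhere
\]
\end{proof}

Now let the path have length $l$. For a red edge $e$ and a blue edge $f$, with far weights $p$ and $q$, put
\[
I_e=\{d(c,x):x\in e\}\cap[0,l],\qquad I_f=\{l-d(c,y):y\in f\}\cap[0,l].
\]
Edges with an empty interval are discarded. The paths of length $l$ from $e$ to $f$ are parametrized by $t=d(c,x)\in J=I_e\cap I_f$, and we write $F(t),\Phi(t),\sigma(t)$ for their values. With the numbers of Corollary \ref{edge}, put
\[
\xi_e=(p,A_e,S_e),\quad \xi_f=(q,A_f,S_f),\quad \mu_e=\tfrac12\beta\lambda M_e,\quad \mu_f=\tfrac12\beta\lambda M_f .
\]
Note that $\sigma(t)$ is a polynomial in $\xi_e,\xi_f,t$ which is affine in $t$.

\begin{lem}\label{shift}
On $J$ we have
\[
\Phi(t)=\mu_e+\mu_f+a(p,q)\,t^2+\bigl(b_e(q)+b_f(p)\bigr)t+g(\xi_e,\xi_f).
\]
Here $a$ and $g$ are polynomials, and $b_e$ and $b_f$ are univariate polynomials whose coefficients are polynomials in $\xi_e$ and in $\xi_f$, respectively. All degrees are bounded, and the same formulas serve for all pairs of edges.
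\end{lem}

\begin{proof}
By Corollary \ref{edge}, $\varphi(x)-\mu_e$ is a polynomial in $\xi_e$ and $t$, of degree at most two in $t$. Its coefficient of $t^2$ is
\begin{equation}\label{lead}
a_0(p)=\lambda p(1-p)\bigl(\tfrac12\beta-4\beta p(1-p)+2(1-\beta)p\bigr).
\end{equation}
The same holds for $\varphi(y)-\mu_f$, with $\xi_f$ and $a_0(q)$. Put $\dot u(p)=(p,2p(1-p))$. Then $u_x=u+t\dot u(p)$ and $u_y=u'-t\dot u(q)$, where $u=(A_e,S_e)$ and $u'=(A_f,S_f)+l\dot u(q)$. Hence
\[
K(u_x,u_y)=K(u,u')+t\bigl(K(\dot u(p),u')-K(u,\dot u(q))\bigr)-t^2K(\dot u(p),\dot u(q)).
\]
The term $K(u,\dot u(q))$ depends only on $\xi_e$ and $q$, and $K(\dot u(p),u')$ only on $\xi_f$ and $p$. Now apply Lemma \ref{rank}.
\end{proof}

When $a=a(p,q)>0$, let $t^*=-(b_e(q)+b_f(p))/(2a)$ be the minimizer of this quadratic.

\begin{lem}\label{cand}
The function $F:J\to\R\cup\{\infty\}$ is convex and can be minimized in constant time. Its minimum is less than $z$ if and only if one of the following holds:
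\begin{enumerate}
\item[(i)] $\sigma(t)>0$ and $\Phi(t)<0$ at an end $t$ of $J$;
\item[(ii)] $a>0$, $t^*\in J$, $\sigma(t^*)>0$ and $\Phi(t^*)<0$.
\end{enumerate}
\end{lem}

\begin{proof}
The functions $s_i,S,T_1,\sigma$ are affine on $J$, and $s^2/\sigma$ is jointly convex for $\sigma>0$. So $F$ is convex. Where it is finite, it is a quadratic divided by an affine function, so its critical points solve a quadratic equation.

Both conditions are sufficient by \eqref{decide}. Conversely, suppose that $\min F<z$. Then $\Phi$ has a negative minimum on the compact interval $J'=\{t\in J:\sigma(t)\ge0\}$. Where $\sigma=0$ we have $\Phi=\beta\lambda M/2\ge0$, so every minimizer has $\sigma>0$. If some minimizer is an end of $J'$, it is therefore an end of $J$, and (i) holds. Otherwise the quadratic $\Phi$ is minimized only in the interior of $J'$, and (ii) holds.
\end{proof}

\begin{exam}
Case (ii) cannot be omitted. Let $T$ consist of two unit edges meeting in $c$, with three equal weights, and let $l=\lambda=1$. Then $T_1$ and $S=4/9$ do not depend on $t$, while $M(t)=\frac29-\frac2{27}t(1-t)$. The only continuous $l$-core joins the midpoints of the two edges.
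\end{exam}

\section{Algorithm for the $l$-core}

Call a set \emph{simple} if it is defined by a Boolean combination of a bounded number of polynomial inequalities of bounded degree. A set \emph{crosses} a cell if it meets the cell without containing it. We use four known results. In (T3) and (T4), $r$ is a large constant, and only the constants in $O_r(\cdot)$ depend on it. The time bounds there include listing the objects that cross or meet each cell.

\begin{enumerate}
\item[(T1)] The intersection of two convex polytopes in $\R^3$, given by their boundaries, can be computed in linear time \cite{Ch92}. By polarity, so can the convex hull of two polytopes with a known common interior point.

\item[(T2)] Suppose that every instance of size $k$ of a minimization problem can be split, in $O(k)$ time, into a constant number of instances of size at most $\lceil k/2\rceil$, whose least optimum is its optimum. Suppose that instances of constant size take constant time, and that ``optimum $<z$'' can be decided for $z\in\R\cup\{\infty\}$ in expected time $D(k)$, with $D(k)/k$ nondecreasing. Then an optimal solution can be found in $O(D(k))$ expected time \cite{C99}.

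\item[(T3)] For $k$ simple sets in $\R^3$, the space can be covered by $O(r^{3+\eps})$ simple cells, each crossed by at most $k/r$ of the sets \cite{CEGS91}. For $k$ simple sets in $\R^4$ that are strict epigraphs of continuous functions on $\R^3$, the complement of their union has such a cover \cite[Theorem 3.1 and Section 4.2]{AES26}. Both covers can be found in $O_r(k)$ expected time.

\item[(T4)] For $k$ algebraic curves of bounded degree in $\R^3$, there is a nonzero polynomial $\chi$ of degree $O(r)$ such that the connected components of $\{\chi\ne0\}$ can be grouped into $O(r^3)$ cells, each meeting $O(k/r^2)$ curves \cite{G15}. The polynomial and the cells can be found in $O_r(k)$ expected time \cite{AAEZ21}.
\end{enumerate}

We first treat a finite set of candidate ends.

\begin{lem}\label{points}
Given at most $k$ red and $k$ blue points, with their values $A,S,M$, a red--blue pair minimizing $F([x,y])$ can be found in $O(k\log 2k)$ expected time.
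\end{lem}

\begin{proof}
Halving both sets gives four subinstances. By (T2), it is enough to decide whether some pair has $F<z$. For $z=\infty$, test the pair with the smallest $S_x$ and $S_y$ for stability.

Let $z$ be finite. Give a red point $x$ the key $\lambda S_x$ and a blue point $y$ the key $1-\lambda S_y$. Sort all points by key, with blue first in case of ties. A pair is stable exactly when its red point precedes its blue point. Build a balanced binary tree on this list. The stable pairs are those with $x$ under the left child and $y$ under the right child of some node.

Map $x$ to the point $\hat x=(u_x,\varphi(x))\in\R^3$, and $y$ to the upper halfspace
\[
H_y=\{(u,\zeta):\zeta\ge\varphi(c)-\varphi(y)-K(u,u_y)\}.
\]
By Lemma \ref{rank}, $\Phi([x,y])<0$ if and only if $\hat x\notin H_y$. Choose a tetrahedron $\Delta$ high enough to lie in every $H_y$, and a box that contains $\Delta$ and every $\hat x$. For each node, let $\mathcal C$ be the convex hull of $\Delta$ and the points $\hat x$ under the node. Let $\mathcal H$ be the intersection of the box and the halfspaces under the node. All these polytopes contain $\Delta$, so by (T1) those of a node are obtained from those of its children in linear time.

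By \eqref{decide}, the answer is yes exactly when $\mathcal C_{\rm left}\not\subseteq\mathcal H_{\rm right}$ at some node. This is tested in linear time by comparing the volumes of $\mathcal C_{\rm left}$ and $\mathcal C_{\rm left}\cap\mathcal H_{\rm right}$. Each level of the binary tree thus costs $O(k)$.
\end{proof}

For the continuous version we search among pairs of edges. Consider abstract red items $e$ and blue items $f$, each carrying a bounded list of numbers, and three kinds of tests on a pair.
\begin{itemize}
\item An \emph{ordinary test} asks whether three numbers of $e$ and three numbers of $f$ form a point of a given simple subset of $\R^6$.
\item A \emph{depth test} asks whether $B_e(q_f)+B_f(p_e)\ge0$, where $p_e,q_f\in[0,1]$. Here $B_e$ is a univariate polynomial whose coefficients are given polynomials in $p_e$ and three further numbers of $e$. The same holds for $B_f$ with $q_f$, and all degrees are bounded.
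\item A \emph{final test} asks whether $\mu_e+\mu_f+h(\xi_e,\xi_f)<0$, where $\xi_e,\xi_f\in\R^3$, $\mu_e,\mu_f\in\R$, and $h:\R^6\to\R$ is continuous with a simple graph.
\end{itemize}
Different tests may use different numbers of an item.

\begin{lem}\label{search}
Let at most $k$ items of each colour be given, together with one final test and a bounded number of ordinary and depth tests. In $O(k^{3/2+\eps})$ expected time one can decide whether some pair passes all the tests.
\end{lem}

\begin{proof}
Call an instance \emph{simpler} if it has fewer depth tests, or equally many depth tests and fewer ordinary tests. By induction, the lemma holds for simpler instances. Let $\tau(k)$ be the expected time for the given tests. Instances of size below a suitable constant, depending on $r$, are solved directly.

\smallskip
\emph{Case 1: there is no depth test.} Select an ordinary test, or the final test if there is no ordinary one. For each blue $f$, let $W_f$ be the set of red data that pass the selected test with $f$. For an ordinary test, $W_f\subseteq\R^3$. For the final test, in the coordinates $(\xi_e,-\mu_e)$, it is the strict epigraph of $\xi\mapsto\mu_f+h(\xi,\xi_f)$. Apply (T3), and assign each red item to a cell containing it. A red item in no cell can occur only for the final test. It then lies in some $W_f$, and the answer is yes.

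Consider the red items of one cell. They fail with every $f$ whose set misses the cell. They pass the selected test with every $f$ whose set contains the cell. For an ordinary test, these latter pairs form a simpler instance; for the final test, any such pair gives the answer yes. There remain at most $k/r$ blue items, whose sets cross the cell.

Divide the red items of each cell into groups of size $\lceil k/r^3\rceil$, the last one possibly smaller. This leaves $O(r^{3+\eps})$ instances, each with at most $2k/r^3$ red and $k/r$ blue items. In each of them repeat the step with the colours exchanged and with groups of size $\lceil k/r^4\rceil$. We obtain
\[
\tau(k)\le O(r^{6+2\eps})\,\tau(2k/r^4)+O_r(k^{3/2+\eps}).
\]
Since $r^{6+2\eps}(r^{-4})^{3/2+\eps}=r^{-2\eps}$, a large constant $r$ gives $\tau(k)=O(k^{3/2+\eps})$.

\smallskip
\emph{Case 2: there is a depth test.} Select one, and represent the items by the curves
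\[
\gamma_e=\{(p_e,Y,B_e(Y)):Y\in\R\},\qquad \gamma_f=\{(X,q_f,-B_f(X)):X\in\R\}.
\]
Each of $\gamma_e,\gamma_f$ has one point on the vertical line over $(p_e,q_f)$. The pair passes the selected test exactly when the red point is not below the blue point. Apply (T4) to all the curves. Let $\chi_0(X,Y)\not\equiv0$ be the leading coefficient of $\chi$ as a polynomial in its third variable. We form three families of subinstances.

(a) For each cell, take the items whose curves meet it, and keep all tests.

(b) The second family covers the pairs with $\chi_0(p_e,q_f)=0$. There are $O(r)$ values $q$ with $\chi_0(\cdot,q)\equiv0$. For each of them, take all red items and the blue items with $q_f=q$. Next, for each value $p$ that occurs, take the red items with $p_e=p$ and those remaining blue items for which $\chi_0(p,q_f)=0$. Each remaining blue item is used $O(r)$ times. So the family has total size $O_r(k)$, and it is found by sorting and binary search in $O_r(k\log k)$ time. When $p_e=p$ is fixed, the selected test depends on three numbers of $e$ and on the two numbers $q_f,B_f(p)$, so it is an ordinary test. The case of a fixed $q$ is symmetric. Hence these instances are simpler.

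(c) If $\chi_0(X,Y)\ne0$, define the \emph{level} of $(X,Y,Z)$ as twice the number of distinct real roots of $\chi(X,Y,\cdot)$ below $Z$, plus one if $Z$ is a root. The points of a given level form a semialgebraic set of complexity $O_r(1)$. For each curve, the parameters in $[0,1]$ at which the level is defined can therefore be split, in $O_r(1)$ time, into $O_r(1)$ pieces of constant level. Each piece is a point or an open interval. Make one copy of the item for each piece.

For each pair of levels $(i,j)$ with $i>j$, or with $i=j$ odd, take the red copies of level $i$ and the blue copies of level $j$. Replace the selected test by the condition
\[
q_f\in\text{the piece of }e\quad\text{and}\quad p_e\in\text{the piece of }f .
\]
A piece is determined by its two ends, so this is an ordinary test, and the instance is simpler. A pair satisfying the condition passes the selected test: the red point is higher if $i>j$, and the two points coincide if $i=j$ is odd.

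Thus no subinstance accepts a pair that fails an original test. Conversely, let a pair pass all the original tests. If $\chi_0(p_e,q_f)=0$, it occurs in (b). Otherwise its two points have levels $i\ge j$, and it is accepted in (c) unless $i=j$ is even. In that last case the vertical segment between the two points misses $\{\chi=0\}$. They then lie in one cell, and the pair occurs in (a). Consequently
\[
\tau(k)\le O(r^3)\,\tau\bigl(O(k/r^2)\bigr)+O_r(k^{3/2+\eps}).
\]
Since $r^3(r^{-2})^{3/2+\eps}=r^{-2\eps}$, a large constant $r$ again gives the bound.
\end{proof}

\begin{lem}\label{edges}
Given at most $k$ red and $k$ blue edges, with their intervals and the numbers of Corollary \ref{edge}, a best path of length $l$ from a red edge to a blue edge can be found in $O(k^{3/2+\eps})$ expected time.
\end{lem}

\begin{proof}
One pair of edges takes constant time by Lemma \ref{cand}, and halving both sets gives four subinstances. By (T2), it is enough to decide whether some pair satisfies (i) or (ii) of Lemma \ref{cand}. We reduce both questions to Lemma \ref{search}.

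(i) The ends of $J$ are the ends of $I_e$ that lie in $I_f$ and the ends of $I_f$ that lie in $I_e$. This gives four similar instances. For example, let $t_e$ be the left end of $I_e$, and let $x$ be the corresponding point of $e$. The condition $t_e\in I_f$ is an ordinary test. So is $\sigma(t_e)>0$, in the triples $(t_e,A_x,S_x)$ and $\xi_f$. By Lemma \ref{rank} and Corollary \ref{edge}, $\Phi(t_e)$ equals $\frac12\beta\lambda M_x+\mu_f$ plus a polynomial in the same two triples. Hence $\Phi(t_e)<0$ is a final test.

(ii) The condition ``$a>0$ and $\sigma(t^*)>0$'' is an ordinary test in $\xi_e,\xi_f$. When $a>0$, the position of $t^*$ relative to an end $t_e$ of $I_e$ is given by the sign of
\[
\bigl(2t_e\,a(p,q)+b_e(q)\bigr)+b_f(p).
\]
The bracket is a polynomial in $q$ determined by $p$ and the three numbers $A_e,S_e,t_e$. The ends of $I_f$ are symmetric. So $t^*\in I_e\cap I_f$ is expressed by four depth tests. For the final test take
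\[
h(\xi_e,\xi_f)=\min_{0\le t\le l}\Bigl(a(p,q)t^2+\bigl(b_e(q)+b_f(p)\bigr)t+g(\xi_e,\xi_f)\Bigr).
\]
This function is continuous on $\R^6$ and has a simple graph. For a pair that passes the other tests, the minimum is attained at $t^*$, so the final test says that $\Phi(t^*)<0$.

For $z=\infty$ we only ask for a stable path. Since $\sigma$ is affine on $J$, the four instances of (i), with a final test that always succeeds, decide this.
\end{proof}

A tree with $m\ge2$ edges can be split in $O(m)$ time into two subtrees that share one vertex and have at most $2m/3$ edges each. Indeed, every branch at a centroid has at most $\lfloor(m+1)/2\rfloor\le2m/3$ edges. Take a branch with at least $m/3$ edges if there is one, and otherwise collect branches until $m/3$ edges are reached.

\medskip
\noindent\textbf{Algorithm [Split-Core]}
\begin{enumerate}
\item Compute the weights of both sides of every edge of $T$, and $T_1(v)$ for every vertex $v$. Run Steps 2--5 on $T'=T$.
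\item If $T'$ is one edge, evaluate the at most two admissible paths of length $l$ in $T'$ that start at a vertex, and return a best one, if any.
\item Split $T'$ at a vertex $c$ into a red and a blue subtree as above. Traverse both from $c$, and compute the data of their vertices and edges by Lemma \ref{extend} and Corollary \ref{edge}.
\item Find a best admissible red--blue path of length $l$.
\begin{enumerate}
\item In the continuous version, apply Lemma \ref{edges}.
\item In the other versions, list the admissible ends within distance $l$ of $c$. Give a red end $x$ the label $d(c,x)$, and a blue end $y$ the label $l-d(c,y)$. Apply Lemma \ref{points} to each group of ends with a common label.
\end{enumerate}
\item Recurse on the two subtrees, and return the best of the paths found.
\end{enumerate}

\begin{thm}\label{main}
Algorithm Split-Core finds a stochastic queue $l$-core of $T$ in expected time
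\begin{enumerate}
\item[(a)] $O(n^{3/2+\eps})$ in the continuous version, for every fixed $\eps>0$;
\item[(b)] $O(N\log^2n)$ in the integer version, where $N=\sum_e\min\{|e|,l\}\le nl$ and $|e|$ is the length of $e$;
\item[(c)] $O(n\log^2n)$ in the vertex version.
\end{enumerate}
Each version can also be solved deterministically in $O(n^2)$ time.
\end{thm}

\begin{proof}
When a path of length $l$ is shifted inside one edge, $S$ and $M$ stay constant and $T_1$ is affine. So Step 2 is correct. Every path in a larger $T'$ either lies in one of the two subtrees or joins a red point to a blue point through $c$. Correctness follows by induction.

Step 1 takes $O(n)$ time, since $T_1(v')=T_1(v)+(1-2p)d(v,v')$ for an edge $vv'$ with weight $p$ on the side of $v'$. At depth $i$ of the recursion, the subtrees are edge-disjoint and have at most $(2/3)^in$ edges each. Consider one with $m$ edges.

In (a) it costs $O(m^{3/2+\eps})$. The total at depth $i$ is then $O((2/3)^{i/2}n^{3/2+\eps})$, and these totals sum to $O(n^{3/2+\eps})$.

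In (b) an edge $e$ contributes $O(\min\{|e|,l\})$ ends, and these are grouped in linear time by their integer distances from $c$. A group contains at most one point of each edge, so Lemma \ref{points} costs $O(\log n)$ per end. Each of the $O(\log n)$ depths thus costs $O(N\log n)$.

In (c) sorting the labels and applying Lemma \ref{points} cost $O(m\log m)$, so each depth costs $O(n\log n)$.

For the deterministic bound, examine all red--blue pairs of edges in Step 4, or all pairs of vertices in the vertex version. A pair takes constant time by Lemmas \ref{join} and \ref{cand}. In the integer version, convexity allows us to test only the floor and the ceiling of a real minimizer. The costs $O(m^2)$ sum to $O(n^2)$.
\end{proof}

The general model of \cite{ZF17} has non-travel service times $G_i\ge0$ and a construction cost $\alpha\ge0$ per unit of length. The delay $Q$ and stability are then computed from the service times $s_i+G_i$. Up to a positive factor and an additive constant, the objective is $\alpha|P|+\beta(Q+S)+(1-\beta)T_1$.

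\begin{cor}\label{general}
Bounds (b) and (c) hold in the general model. In that model, a best path between two vertices, with no restriction on its length, can be found in $O(n^{3/2+\eps})$ expected time, and in $O(n\log^2n)$ expected time if $\alpha=0$.
\end{cor}

\begin{proof}
Put $\overline G=\sum_iw_iG_i$ and $\Gamma=\sum_iw_iG_is_i$. The two moments become $S+\overline G$ and $M+2\Gamma+\sum_iw_iG_i^2$. By the proof of Lemma \ref{join}, $\Gamma$ is additive over two arms. In the situation of Lemma \ref{extend} it grows by $\delta(p(\overline G-G')+(1-p)G')$, where $G'$ is the sum of $w_iG_i$ over the far side.

If $\alpha|P|$ is constant, $\Phi$ has no new mixed terms. So Lemmas \ref{rank} and \ref{points} remain valid, with the blue keys lowered by $\lambda\overline G$. For unrestricted length we omit the grouping in Step 4. If the length is unrestricted and $\alpha>0$, then $\Phi([x,y])$ is
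\[
\tfrac12\beta\lambda(M_x+2\Gamma_x)+\tfrac12\beta\lambda(M_y+2\Gamma_y)
\]
plus a polynomial in $(d(c,x),A_x,S_x)$ and $(d(c,y),A_y,S_y)$. Thus $\Phi<0$ is a final test, and stability is an ordinary test. Use Lemma \ref{search} and (T2) in Step 4.
\end{proof}

\subsection{Hard examples}

Both reductions use a \emph{double broom}. Its centre $c$ is joined by edges of length $H$ to a red hub and a blue hub, and $m$ paths, called legs, hang from each hub.

The Orthogonal Vectors problem asks whether two lists of $m$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one vector from each list. The Orthogonal Vectors hypothesis states that this cannot be decided in $O(m^{2-\delta}D^{O(1)})$ time for any $\delta>0$ (see \cite{BK15}).

\begin{thm}\label{ov}
Under the Orthogonal Vectors hypothesis, the integer version cannot be solved in $O(n^{2-\delta}L^{O(1)})$ time for any $\delta>0$, where $L$ is the largest bit length of an input number.
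\end{thm}

\begin{proof}
We use the familiar encoding of sets by squarefree integers. Assign the first $D$ primes to the coordinates, and let $H$ be their product. Let $a_i$ be the product of the primes at the zeros of the $i$th vector of the first list. Let $b_j$ be the product of the primes at the ones of the $j$th vector of the second list. These two vectors are orthogonal exactly when $b_j$ divides $a_i$. Put
\[
R_0=m+\sum_jb_j,\qquad R=HR_0+H+1,\qquad \eta=\frac1{(2R+2)R_0}.
\]
Red leg $i$ has length $2H$ and one inner vertex, of weight $\eta$, at distance $H+1-a_i$ from its hub. Blue leg $j$ is an edge of length $H$ whose leaf has weight $b_j\eta$. All remaining weight is placed at $c$. Set
\[
l=4H+1,\qquad \lambda=\frac1{\eta(2R+1)},\qquad \frac{\beta}{1-\beta}=\frac{\eta}{2l(R+1)} .
\]
The instance has $O(m)$ vertices, and its numbers have $O(D\log 2D+\log m)$ bits.

The admissible paths are those that use a length $t\in\{1,\dots,H\}$ of a blue leg $j$ and a length $2H+1-t$ of a red leg $i$. Such a path contains the inner vertex of the red leg. Put $k=b_jt-a_i$. Every far weight is at most $\eta R_0=1/(2R+2)$, so Lemma \ref{extend} gives
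\[
A_x+A_y=\eta(R+k),\qquad \frac{2R+1}{R+1}\,\eta(R+k)\le S\le2\eta(R+k).
\]
If $k\ge1$, the path is unstable. If $k\le0$, then $\lambda S\le2R/(2R+1)$. Since $S\le l$ and $M\le lS$, we then have $Q+S\le l(R+1)$. Hence
\[
0\le \frac{F}{1-\beta}-\bigl(T_1(c)-\eta(R+k)\bigr)\le\frac\eta2 .
\]
An $l$-core therefore maximizes the integer $k$ subject to $k\le0$. There is an $l$-core with $k=0$ exactly when some $b_j$ divides some $a_i$.
\end{proof}

Hopcroft's problem asks whether one of $m$ points in the plane lies on one of $m$ lines. It can be solved in $O(m^{4/3})$ time \cite{CZ22}, and Erickson \cite{E96} proved an $\Omega(m^{4/3})$ lower bound for a restricted class of algorithms. As in the usual reduction of this problem to halfspace emptiness, we encode the squared residual of a point and a line.

\begin{thm}\label{hop}
Let $m$ points $(X,Y)$ and $m$ lines $Y=kX+k'$ be given, with integer data. In $O(m)$ time one can construct an instance of the continuous version with $O(m)$ vertices, and a number $z$, such that the optimum is less than $z$ if and only if some point lies on some line.
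\end{thm}

\begin{proof}
Take $H=4$, $l=20$, $\beta=1/3$ and legs of length $7$. Let $\eta=\min\{\eta_0,1/(10m)\}$, where $\eta_0$ is a small absolute constant. Each leg has three inner vertices of weight $\eta$, at distances $x_1,x_2,x_3$ from $c$, and a leaf of weight $q$. For red legs $q=0$. The centre has weight $0$, and the hubs bring the weight of each side to $1/2$. The two \emph{base legs} have $(x_1,x_2,x_3)=(5,6,8)$, with $q=\eta$ for the blue one. All legs will be small perturbations of these.

A path of length $20$ joins the last edge of a red leg to the last edge of a blue leg. In this proof, $t\in[9,11]$ is the distance of its blue end from $c$. By Lemma \ref{extend}, the triple $(A,S,M)$ of an arm does not depend on the other legs, and the red triple does not depend on $t$.

\emph{Step 1: the triples can be prescribed.} Consider the arm of length $10$ along a base leg. The numbers $U_i$ equal $0$ with weight $1/2$, equal $4$ with weight $1/2-3\eta-q$, equal each $x_j$ with weight $\eta$, and equal $10$ with weight $q$. Differentiating the definitions gives
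\[
\frac{\partial A}{\partial x_j}=\eta,\qquad
\frac{\partial S}{\partial x_j}=2\eta\bigl(1-2q-(7-2j)\eta\bigr),\qquad
\frac{\partial M}{\partial x_j}=2\eta x_j+O(\eta^2).
\]
The common kernel of the first two rows is spanned by $(1,-2,1)$, and the third row maps this vector to $2\eta+O(\eta^2)\ne0$. So the Jacobian is nonsingular. By the implicit function theorem, for any leaf weight and arm length near their base values, every triple near the base triple is realized by a leg near the base leg.

\emph{Step 2: the choice of $\lambda$ and $z$.} For the two base legs,
\[
F'(t)=\tfrac13\bigl(Q'(t)-2\eta^2\bigr),\qquad Q'=\frac{\lambda M'}{2\sigma}+\frac{\lambda^2MS'}{2\sigma^2}.
\]
At $t=10$, the derivative $Q'$ tends to $0$ as $\lambda\downarrow0$ and to $\infty$ as $\lambda\uparrow1/S$. Choose $\lambda\in(0,1/S)$ with $F'(10)=0$, and put $z=F(10)$. Then $\Phi(10)=\Phi'(10)=0$. By \eqref{lead}, for any pair of legs the coefficient of $t^2$ in $\Phi$ is
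\[
a_0(q)=\tfrac16\lambda q(1-q)(1+8q^2)>0,
\]
where $q$ is the weight of the blue leaf.

\emph{Step 3: perturbed legs.} Let $u_0$ and $v_0$ be the vectors $(A,S)$ of the red and the blue base arm at $t=10$. Let $(q,v,\nu)$ be close to $(\eta,v_0,0)$. We claim that there are a blue leg with leaf weight $q$ and a number $t_0$ near $10$ such that $u_y=v$ at $t=t_0$, and such that with the red base leg
\[
\Phi(t)=a_0(q)(t-t_0)^2+\nu .
\]
Indeed, Lemma \ref{extend} expresses $\Phi'(t_0)$ through $q,v,t_0$ alone. The expression is affine in $t_0$, with slope $\beta\lambda q(1-2q)\ne0$. So $\Phi'(t_0)=0$ determines $t_0$. Then $\Phi(t_0)=\nu$ determines $M_y$, and Step 1 provides the leg.

Now replace the red base leg by one with $u_x=u_0+\omega$. By Lemma \ref{rank}, this adds $\mu+K(\omega,u_y-v_0)$ to $\Phi$, where $\mu$ depends only on the red leg. By Step 1, any small $\omega$ and $\mu$ can be prescribed, the latter through $M_x$. We have $u_y=v+(t-t_0)\dot u(q)$. Write $K(\omega,\dot u(q))=2q\,\omega[q]$, where $\omega[q]$ is affine in $q$. Completing the square gives
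\begin{equation}\label{minphi}
\min_{t\in\R}\Phi(t)=\mu+\psi(\omega)-\Bigl(\frac{\omega[q]}{\rho(q)}\Bigr)^2,
\end{equation}
where $\psi(\omega)=\nu+K(\omega,v-v_0)$ and $\rho(q)=\sqrt{a_0(q)}/q$. The form $K$ has determinant $\lambda^2(2\beta^2-1)\ne0$. Hence the red leg can realize any small affine function $\omega[\cdot]$, and the blue leg any affine function $\psi$ with small coefficients.

\emph{Step 4: the encoding.} The function $\rho$ is $\sqrt{\lambda/6}\,q^{-1/2}\sqrt{(1-q)(1+8q^2)}$, so $\rho''(\eta)>0$ if $\eta_0$ is small. Let $\rho_1$ be the affine function tangent to $\rho$ at $\eta$. Write $\omega[q]=\omega_1\rho_1(q)+\omega_2(q-\eta)$, and use $\theta=(q-\eta)/\rho(q)$ as a coordinate near $q=\eta$. With $\kappa=\rho(\eta)\rho''(\eta)/2>0$, Taylor's formula gives
\[
\omega[q]/\rho(q)=\omega_1\bigl(1-\kappa\theta^2+O(|\theta|^3)\bigr)+\omega_2\theta .
\]
For a small $\delta>0$, represent the point $(X,Y)$ by a red leg with
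\[
\omega_1=\delta X,\qquad \omega_2=2\kappa\delta^2Y,\qquad \mu=\delta^2X^2+\kappa\delta^4(2Y^2-1).
\]
Represent the line $Y=kX+k'$ by a blue leg with
\[
\theta=\delta k,\qquad \psi(\omega)=2\kappa\delta^4k'^2+4\kappa\delta^3kk'\omega_1-2\delta^2k'\omega_2 .
\]
The square in \eqref{minphi} is then $\delta^2X^2+2\kappa\delta^4(2kXY-k^2X^2)+O(\delta^5)$. Therefore
\[
\min_{t\in\R}\Phi(t)=\kappa\delta^4\bigl(2(Y-kX-k')^2-1\bigr)+O(\delta^5).
\]
Let $C$ be the largest absolute value in the input. For fixed $\eta$, the error term is uniform over $X,Y,k,k'\in[-C,C]$, and the minimizing $t$ tends uniformly to $10$ as $\delta\to0$. So for small $\delta$ all the legs exist, the error is less than $\kappa\delta^4$ in absolute value, and every minimizer lies in $[9,11]$ and is stable. Since $Y-kX-k'$ is an integer, \eqref{decide} shows that a pair of legs has a path with $F<z$ exactly when its point lies on its line.

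The requirements on $\lambda$, on $\delta$ (for all real data in $[-C,C]$), and on each leg are first-order formulas over the reals of bounded size. By quantifier elimination, each is solved in constant time in our model. The construction thus takes $O(m)$ time.
\end{proof}

\section{Summary and conclusion}

The bound $\max\{O(n^2l),O(n^2\log^2n)\}$ for the stochastic queue $l$-core has been lowered to $O(n^{3/2+\eps})$ expected time, with arbitrary real lengths and arbitrary ends. The integer version takes $O(\min\{nl\log^2n,n^2\})$ expected time, and the vertex version takes $O(n\log^2n)$. For large $l$, the exponent $2$ of the integer version is optimal under the Orthogonal Vectors hypothesis. For the continuous version, the gap between the exponent $3/2$ of the algorithm and the exponent $4/3$ of Hopcroft's problem remains open.

\end{document}
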